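# THE EXACT ORDER OF INVERSE-FREE NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** When the inverse in Newton's method is replaced by one Schulz update per step, the errors near a simple zero are known to lie below a quadratically convergent sequence. We determine the order of the errors themselves, in any number of variables. If the function is real analytic near the zero, the Q-order is exactly two for almost every initial state in the basin of attraction. If the second derivative is only Hölder continuous, the same holds for a proportion of initial states that tends to one in suitably shrinking neighbourhoods. Exceptional states cannot be avoided: for a quadratic polynomial we construct states, arbitrarily close to the solution, with Q-order one.

**Keywords** Newton's method, Ulm's method, approximate inverse, Q-order of convergence, plurisubharmonic function.

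**MSC(2010)** 65H10, 37F10, 32U05.

## 1. Introduction

Massalski and Nockowska-Rosiak [19] studied the recurrence

$$
\begin{cases}Y_{n+1}=Y_n(2I-f'(x_n)Y_n),\\ x_{n+1}=x_n-Y_{n+1}f(x_n),\end{cases}\tag{1.1}
$$

called inverse-free Newton's method. Here $f:\mathbb R^N\to\mathbb R^N$, and the initial state consists of a point $x_1$ and an $N\times N$ matrix $Y_1$. Throughout, $x^*$ is a simple zero, that is, $f(x^*)=0$ and $\det f'(x^*)\ne0$. We put $Y^*=f'(x^*)^{-1}$ and $\varepsilon_n=\|x_n-x^*\|_\infty$. For $N=1$, Blanchard and Chamberland [2] had found the quasi-quadratic law

$$
\varepsilon_{n+1}\sim 3n\left|\frac{f''(x^*)}{2f'(x^*)}\right|\varepsilon_n^2\tag{1.2}
$$

and had left the multivariable case open. Two notions of quadratic convergence must be distinguished here.

**Definition 1.1.** Let $x_n\to x^*$. The convergence is *at least quadratic* (R-quadratic) if $\varepsilon_n\le C\theta^{2^n}$ for some $C>0$, $\theta\in(0,1)$ and all $n$. It has *exact order two* if $\lim_{n\to\infty}\varepsilon_n^{1/2^n}$ exists and belongs to $(0,1)$.

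The Q-order of a sequence with nonzero errors is $\liminf_{n\to\infty}\ln\varepsilon_{n+1}/\ln\varepsilon_n$, cf. [21]. Exact order two implies that this quotient tends to $2$. At least quadratic convergence does not, because it does not compare consecutive errors. The main result of [19] is the following.

**Theorem 1.1** ([19, Theorem 2.3]). *Let $x^*$ be a simple zero of a $C^2$ function $f$. If $(x_1,Y_1)$ is close enough to $(x^*,Y^*)$, then $(x_n,Y_n)\to(x^*,Y^*)$ and $(x_n)$ converges at least quadratically.*

Our main result, Theorem 2.3, strengthens the conclusion to exact order two, for every $N$ and with no nondegeneracy condition on $f''(x^*)$. For $f$ real analytic near $x^*$, it covers almost every state attracted to $(x^*,Y^*)$. For $f''$ Hölder continuous at $x^*$, it covers all but an arbitrarily small proportion of the states in suitable neighbourhoods. Theorem 3.1 shows that no Q-order above one can be guaranteed on a whole neighbourhood.

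The recurrence (1.1) goes back to Ulm [22] and was also analysed by Hald [15]. Convergence conditions and error bounds for it and its variants in Banach spaces are given in [1, 5, 11, 18]. Ezquerro and Hernández [9] obtained R-order at least $1+p$ under Hölder-type conditions of exponent $p$ on $f'$. These results bound the errors from above by a majorizing sequence. The closest predecessor of our result is the scalar law (1.2); we know of no earlier determination of the Q-order of $(x_n)$ for $N\ge2$.

The difficulty is a lower bound. If one step lands exceptionally close to $x^*$, the approximate inverse is too crude for the next step to double the accuracy. We must show that typically this happens only finitely often. The use of Jacobians and multiplicities for such a purpose comes from equidistribution theory in complex dynamics [8, 10, 14], and the Noetherian treatment of backward orbits is in the spirit of [7, 12]. To control individual real orbits, we combine these ideas with a Remez inequality [3] and the strong openness theorem [13, 16]. The passage to nonanalytic functions adapts the idea behind Böttcher coordinates [4].

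Section 2 collects the tools and proves the main theorem. Section 3 compares the method with the classical one and constructs the exceptional states. Section 4 lists what remains open.

## 2. Exact order two of inverse-free Newton's method

On $\mathbb C^d$ we use the maximum norm $|\cdot|$ and the associated operator norm $\|\cdot\|$. We write $\Delta(a,\rho)$ for the closed polydisc, $\mu$ for Lebesgue measure on $\mathbb R^d$, and $g^n$ for the $n$-th iterate of a map $g$. Plurisubharmonic is abbreviated to psh. Constants $C$ may change from line to line.

We recall two known results. The first is the Brudnyi–Ganzburg inequality, combined with Bernstein's bound for a polynomial off a real segment, applied in each variable.

**Theorem 2.1** ([3]). *Let $K\subset\mathbb R^d$ be a cube with centre $a$ and side $\delta$, and let $E\subset K$ have positive measure. Every polynomial map $T$ of degree at most $m$ satisfies*

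$$
\max_{\Delta(a,2\delta)}|T|\le\left(\frac{C\mu(K)}{\mu(E)}\right)^m\sup_E|T|,
$$

*where $C$ depends only on $d$.*

**Theorem 2.2.** *Let $\varphi$ be psh on a ball $\Omega\subset\mathbb C^d$.*

a) (Ohsawa–Takegoshi [20]) *If $w\in\Omega$ and $\varphi(w)>-\infty$, there is a holomorphic $F$ on $\Omega$ with $|F(w)|^2=e^{\varphi(w)}$ and $\int_\Omega|F|^2e^{-\varphi}\le C_\Omega$.*

b) (Strong openness [13], in the form of [16, Main theorem (ii)]) *Let $\varphi_k\le\varphi$ be psh and converge to $\varphi$ in $L^1(\Omega)$. If $F$ is holomorphic and $\int_\Omega|F|^2e^{-\varphi}<\infty$, then $|F|^2e^{-\varphi_k}$ is integrable on any given compact subset of $\Omega$ for large $k$.*

The next lemma follows by the argument of Demailly's approximation [6].

**Lemma 2.1.** *Let $\varphi_k\le\varphi\le0$ be psh on a ball $\Omega$ centred at $0$, with $\varphi_k\to\varphi$ in $L^1(\Omega)$. Then $e^{\varphi-\varphi_k}$ is integrable near $0$ for large $k$.*

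**Proof.** Let $\mathcal H$ be the Hilbert space of holomorphic $F$ with $\int_\Omega|F|^2e^{-\varphi}<\infty$. The ring of germs at $0$ is Noetherian, so the ideal generated by $\mathcal H$ has generators $F_1,\dots,F_q\in\mathcal H$. Thus $\mathcal H$ is the union, over large integers $l$, of the closed, convex, symmetric sets

$$
\Big\{F\in\mathcal H:\ |F|^2\le l\sum_i|F_i|^2\ \text{ on }\Delta(0,1/l)\Big\}.
$$

By Baire's theorem, one of them contains a ball centred at zero. Theorem 2.2 a) then gives $e^\varphi\le C\sum_i|F_i|^2$ near $0$. Now apply Theorem 2.2 b) to each $F_i$. □

**Lemma 2.2.** *Let $h_n$ be holomorphic maps on $\Delta(0,2r)$ such that $|h_n|\le1$ and $\max_{\Delta(0,r)}|h_n|\ge e^{-A2^n}$ for a constant $A$. Then, for almost every $z\in\Lambda:=[-r,r]^d$, all $h_n(z)$ are nonzero,*

$$
\limsup_{n\to\infty}2^{-n}\ln|h_n(z)|>-\infty,\tag{2.1}
$$

*and, for large $n$,*

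$$
\max_{\Delta(z,e^{-2^n})}|h_n|\le2e^{n^3}|h_n(z)|.\tag{2.2}
$$

**Proof.** The functions $u_n=2^{-n}\ln|h_n|$ are psh and nonpositive, and no subsequence tends to $-\infty$ uniformly on $\Delta(0,r)$. By the compactness theorem for subharmonic functions [17, Theorem 3.2.12], $(u_n)$ is bounded in $L^1_{\rm loc}$. Fix a closed disc $D$ inside the half-disc $\{|t|<3r/2,\ \operatorname{Im}t>0\}$. There are then points $w_n\in D^d$ with $u_n(w_n)\ge-C$.

The Poisson kernel of the half-disc is at least some $c>0$ on $D\times[-r,r]$. Hence $u(t)\le c\int_{-r}^ru$ for $t\in D$ and every nonpositive subharmonic $u$ on $\{|t|<2r\}$. Using this in each variable, we get

$$
\sup_n\int_\Lambda|u_n|\,d\mu<\infty.
$$

So $h_n\ne0$ almost everywhere, and (2.1) follows from Fatou's lemma. By Markov's inequality and the Borel–Cantelli lemma, almost every $z$ also satisfies

$$
|h_n(z)|\ge e^{-n^22^n}\quad\text{for large }n.\tag{2.3}
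$$

For large $n$, divide $\Lambda$ into equal cubes of side $\delta\in[e^{-2^n},2e^{-2^n}]$. For such a cube $K$ with centre $a$, put $K^*=\Delta(a,2\delta)$, and let $T$ be the Taylor polynomial of $h_n$ at $a$ of degree $2n^2$. Cauchy's estimates give

$$
\max_{K^*}|h_n-T|\le2(2\delta/r)^{2n^2+1}\le\tfrac12e^{-n^22^n}.\tag{2.4}
$$

By Theorem 2.1, the set of $z\in K$ with $|T(z)|<e^{-n^3}\max_{K^*}|T|$ has measure at most $Ce^{-n/2}\mu(K)$. Therefore almost every $z$ belongs to such a set for only finitely many $n$. Since $\Delta(z,e^{-2^n})\subset K^*$ for $z\in K$, (2.3) and (2.4) give (2.2). □

We now put (1.1) into a convenient form. Replacing $f(x)$ by $Y^*f(x^*+x)$, $x_n$ by $x_n-x^*$ and $Y_n$ by $Y_nf'(x^*)$ preserves the recurrence. In the proofs we may therefore assume $x^*=0$ and $f'(0)=I$. Put

$$
R_n=I-Y_{n+1}f'(x_n)=(I-Y_nf'(x_n))^2.
$$

We regard $z=(x,R)$ as a point with $d=N+N^2$ coordinates and write $p(z)=x$. Near the origin $(x_{n+1},R_{n+1})=g(x_n,R_n)$, where

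$$
g(x,R)=\big(x^+,(I-Yf'(x^+))^2\big),\quad Y=(I-R)f'(x)^{-1},\quad x^+=x-Yf(x).\tag{2.5}
$$

Let $Q(x)$ be the matrix $f''(0)(x,\cdot)$, and define the homogeneous quadratic map

$$
H(x,R)=\big(Rx+\tfrac12Q(x)x,\ (R+Q(x))^2\big).
$$

Directly from the definitions, both $G=g$ and $G=H$ satisfy

$$
G(0,R)=(0,R^2),\qquad\partial_x(p\circ G)(0,R)=R.\tag{2.6}
$$

By the chain rule, (2.6) implies

$$
\partial_x(p\circ G^n)(0,R)=R^{2^n-1},\qquad\det(G^n)'(0,tI)=2^{nN^2}t^{d(2^n-1)}.\tag{2.7}
$$

For the second formula, note that $G'(0,tI)$ is block triangular, with diagonal blocks $t$ and $2t$ times the identity.

**Lemma 2.3.** *Let $f\in C^2$ and $\|f''(x)-f''(0)\|=O(|x|^\alpha)$, where $0\le\alpha\le1$. Then*

$$
|g(z)-H(z)|=O(|z|^{2+\alpha}),\qquad\|g'(z)-H'(z)\|=O(|z|^{1+\alpha}).
$$

**Proof.** Write $O_1(\beta)$ for a $C^1$ function that is $O(|z|^\beta)$ and has derivative $O(|z|^{\beta-1})$. Then $Y=I+O_1(1)$ and $f'(x)=I+Q(x)+O_1(1+\alpha)$. The derivative of $f'(x)x-f(x)$ is $f''(x)(x,\cdot)$, so

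$$
x^+=Rx+Y\big(f'(x)x-f(x)\big)=Rx+\tfrac12Q(x)x+O_1(2+\alpha).
$$

Consequently $f'(x^+)=I+O_1(2)$ and

$$
I-Yf'(x^+)=R+Y\big(f'(x)-f'(x^+)\big)=R+Q(x)+O_1(1+\alpha).
$$

Squaring the last equality completes the proof. □

Put $P_j=p\circ H^j$, a homogeneous polynomial map of degree $2^j$ on $\mathbb C^d$. For a holomorphic map $\phi$, let $\operatorname{ord}_\zeta\phi$ be the least order of a partial derivative that does not vanish at $\zeta$.

**Lemma 2.4.** *For every $\eta>0$ there is $j\ge0$ such that $\operatorname{ord}_\zeta P_j\le\eta2^j$ for all $\zeta\in\mathbb C^d$ with $H^j(\zeta)\ne0$.*

**Proof.** *Step 1: orders under composition.* Let $F=H^k$. By (2.7), $\det F'$ is a nonzero polynomial, and its degree is $d(2^k-1)$. For a nonzero polynomial $\phi$, the identity

$$
\det F'\cdot(\phi'\circ F)=(\phi\circ F)'\operatorname{adj}F'
$$

shows that $\operatorname{ord}_\zeta((\partial_i\phi)\circ F)\ge\operatorname{ord}_\zeta(\phi\circ F)-d2^k$. Repeating this until we reach a derivative of $\phi$ that is nonzero at $F(\zeta)$, we obtain

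$$
\operatorname{ord}_\zeta(\phi\circ H^k)\le d2^k\operatorname{ord}_{H^k(\zeta)}\phi.\tag{2.8}
$$

The same follows for polynomial maps, by taking a component of least order.

*Step 2: a backward orbit.* Suppose that the lemma fails for some $\eta$. By (2.8), the sets

$$
V_j=\big\{\zeta:\ H^j(\zeta)\ne0,\ \operatorname{ord}_{H^k(\zeta)}P_{j-k}\ge\eta2^{j-k}/d\ \text{ for }0\le k\le j\big\}
$$

are all nonempty. They are constructible, and $H(V_{j+1})\subset V_j$. Their images under $H^k$ are constructible by Chevalley's theorem.

A decreasing sequence of nonempty constructible subsets of $\mathbb C^d$ has nonempty intersection. Indeed, the Zariski closures stabilize, each set contains a dense open subset of the final closure, and Baire's theorem applies. We may thus choose $\zeta_0\in\bigcap_kH^k(V_k)$ and then, inductively,

$$
\zeta_{j+1}\in\bigcap_k\big(H^{-1}(\zeta_j)\cap H^k(V_{j+1+k})\big).
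$$

The sets in this intersection are nonempty because $\zeta_j\in H^{k+1}(V_{j+1+k})$. We get

$$
H(\zeta_{j+1})=\zeta_j,\qquad H^j(\zeta_j)\ne0,\qquad\operatorname{ord}_{\zeta_j}P_j\ge\eta2^j/d.\tag{2.9}
$$

If $\zeta_j=(0,R)$, then $R^{2^j}\ne0$, and (2.7) gives $\operatorname{ord}_{\zeta_j}P_j=1$. Hence $p(\zeta_j)\ne0$ for all large $j$.

*Step 3: the closure of the orbit.* The Zariski closures of the tails of $(\zeta_j)$ stabilize at an algebraic set $W$. Every nonempty Zariski open subset of $W$ contains $\zeta_j$ for arbitrarily large $j$. In particular, $p$ vanishes identically on no irreducible component of $W$.

By (2.9), $H(W)$ is a Zariski dense subset of $W$. So $H$ permutes the components, mapping each dominantly to one of the same dimension. It follows that no $P_i$ vanishes identically on a component. If $D_W$ is the largest degree of a component, Bézout's inequality gives $\operatorname{ord}_\xi(P_i|_W)\le2^iD_W$ at every smooth point $\xi$ of $W$.

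Fix $k$. By generic smoothness, there is a nonempty Zariski open set of smooth points of $W$ at which $H^k|_W$ is a local biholomorphism into the smooth part of $W$. This set contains some $\zeta_j$ with $j\ge k$. Restriction to $W$ cannot decrease the order, so

$$
\eta2^j/d\le\operatorname{ord}_{\zeta_j}(P_j|_W)=\operatorname{ord}_{\zeta_{j-k}}(P_{j-k}|_W)\le2^{j-k}D_W.
$$

For large $k$ this is a contradiction. □

**Proposition 2.1.** *Let $G$ be holomorphic near $0\in\mathbb C^d$, satisfy (2.6), and let $G=H+O(|z|^3)$. If $r>0$ is small, then for almost every $z\in\Lambda=[-r,r]^d$:*

a) $\inf_{n\ge0}2^{-n}\ln|\det(G^n)'(z)|>-\infty$;

b) *the sequence $2^{-n}\ln|p(G^n(z))|$ has finite terms and a finite negative limit.*

**Proof.** Write $J_n=\det(G^n)'$, $X_n=p\circ G^n$ and $\kappa_n=2^{-n}\ln|J_n|$. Choose $C_0\ge1$ and $r\le1/(4C_0)$ so that $|G(w)|\le C_0|w|^2$ and $|J_1(w)|\le1$ on $\Delta(0,2r)$. This polydisc is invariant, and the $\kappa_n$ are psh and nonpositive on it.

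By (2.7) at $(0,rI)$ and Cauchy's estimate,

$$
\max_{\Delta(0,r)}|J_n|\ge r^{d2^n},\qquad\max_{\Delta(0,r)}|J_j\circ G^n|\ge r^{d2^{n+j}},\qquad\max_{\Delta(0,r)}|X_j\circ G^n|\ge r^{2^{n+j}}.
$$

Thus Lemma 2.2 applies to $(J_n)_n$ and, for each fixed $j$, to $(J_j\circ G^n)_n$ and $(X_j\circ G^n)_n$. Fix $z$ outside the resulting countably many null sets, and put $z_n=G^n(z)$.

The sequence $2^{-n}\ln(C_0|z_n|)$ is negative and nonincreasing, and $|z_n|\ge|X_n(z)|$. So (2.1) gives

$$
\gamma:=\lim_{n\to\infty}2^{-n}\ln|z_n|\in(-\infty,0),\qquad\lambda:=\limsup_{n\to\infty}\kappa_n(z)>-\infty.\tag{2.10}
$$

*Step 1: polydiscs around the orbit.* Put $\delta_n=e^{-2^n}|J_n(z)|$ and $\rho_n=\delta_n^2$, so that

$$
2^{-n}\ln\rho_n=2\kappa_n(z)-2.\tag{2.11}
$$

The first two derivatives of $G^n$ are bounded on $\Delta(0,3r/2)$, uniformly in $n$. By Cramer's rule, $\|(G^n)'(z)^{-1}\|\le C/|J_n(z)|$. For $w\in\Delta(z_n,\rho_n)$, consider

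$$
v\mapsto v-(G^n)'(z)^{-1}\big(G^n(v)-w\big)
$$

on $\Delta(z,\delta_n)$. This map has Lipschitz constant at most $Ce^{-2^n}$ and moves $z$ by at most $Ce^{-2^n}\delta_n$. It therefore has a fixed point when $n$ is large, which means that $\Delta(z_n,\rho_n)\subset G^n(\Delta(z,e^{-2^n}))$. By (2.2), for each fixed $j$ and $\phi\in\{J_j,X_j\}$,

$$
\max_{\Delta(z_n,\rho_n)}|\phi|\le2e^{n^3}|\phi(z_n)|\quad\text{for large }n.\tag{2.12}
$$

*Step 2: proof of* a). Let $\psi_k=\max_{2\le j\le k}\kappa_j$, and let $\psi$ be the upper semicontinuous regularization of $\sup_{j\ge2}\kappa_j$. These functions are psh, $\psi_k\le\psi\le0$, and $\psi_k\to\psi$ in $L^1_{\rm loc}$. By Lemma 2.1, we can fix $k$ such that $e^{16d(\psi-\psi_k)}$ is integrable near $0$.

For large $n$, the mean value inequality for the psh function $e^{16d\psi}$ and (2.12) give

$$
\pi^d\rho_n^{2d}e^{16d\psi(z_n)}\le\int_{\Delta(z_n,\rho_n)}e^{16d(\psi-\psi_k)}e^{16d\psi_k}\le Ce^{16d(\psi_k(z_n)+n^3)}.
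$$

By (2.11), this implies

$$
2^{-n}\psi_k(z_n)\ge2^{-n}\psi(z_n)+\tfrac14(\kappa_n(z)-1)-o(1).\tag{2.13}
$$

The chain rule reads

$$
\kappa_{n+j}(z)=2^{-n}\kappa_j(z_n)+2^{-j}\kappa_n(z).\tag{2.14}
$$

Since $\kappa_n\le0$, it shows that $2^{-n}\psi(z_n)\ge\sup_{j\ge2}\kappa_{n+j}(z)\ge\lambda$. Choose $j\in\{2,\dots,k\}$ with $\kappa_j(z_n)=\psi_k(z_n)$. For $n$ at least some $n_0$, (2.13) and (2.14) yield

$$
\kappa_{n+j}(z)\ge\lambda-1+\tfrac12\kappa_n(z).
$$

Iterating, we find that $\kappa_n(z)\ge\min\{\kappa_{n_0}(z),2\lambda-2\}$ along an infinite sequence of indices with gaps at most $k$. As $|J_n(z)|$ is nonincreasing in $n$, this proves a).

*Step 3: proof of* b). Fix $\eta\in(0,1)$, take $j$ from Lemma 2.4, and put $m=\lfloor\eta2^j\rfloor$. Below, $\beta$ runs over the multi-indices of length $|\beta|\le m$. The map $H^j$ vanishes at every common zero of the derivatives $\partial^\beta P_j$. By the Nullstellensatz, there is an integer $\nu\ge1$ such that

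$$
|H^j(\zeta)|^\nu\le C\max_\beta|\partial^\beta P_j(\zeta)|\quad\text{for }|\zeta|=1.\tag{2.15}
$$

Let $\hat z_n=z_n/|z_n|$. Since $G^j(w)=H^j(w)+O(|w|^{2^j+1})$, we have

$$
|H^j(\hat z_n)|=\frac{|z_{n+j}|}{|z_n|^{2^j}}+O(|z_n|),\qquad\partial^\beta X_j(z_n)=|z_n|^{2^j-|\beta|}\big(\partial^\beta P_j(\hat z_n)+O(|z_n|)\big).
$$

By (2.10), the quotient in the first formula is $e^{o(2^n)}$, whereas $|z_n|=e^{(\gamma+o(1))2^n}$ with $\gamma<0$. So (2.15) gives

$$
\max_\beta|\partial^\beta X_j(z_n)|\ge|z_n|^{2^j}e^{-o(2^n)}.
$$

By Cauchy's estimates and (2.12), the left side is at most $C\rho_n^{-m}e^{n^3}|X_{n+j}(z)|$. Taking logarithms and using (2.11), we get

$$
\liminf_{n\to\infty}2^{-n}\ln|X_n(z)|\ge\gamma+\eta\Big(2\inf_n\kappa_n(z)-2\Big).
$$

The infimum is finite by a) and does not depend on $\eta$, so we may let $\eta\to0$. Since $|X_n(z)|\le|z_n|$, the limit exists and equals $\gamma$. □

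Let $\Gamma$ be the set of real points $z$, in a small $g$-invariant neighbourhood of $0$, for which $2^{-n}\ln|p(g^n(z))|$ has a finite negative limit.

**Proposition 2.2.** *If the assumption of Lemma 2.3 holds with $\alpha>0$, then $\Gamma$ has Lebesgue density one at $0$.*

**Proof.** Apply Proposition 2.1 to $G=H$, and write $\zeta_n=H^n(\zeta)$ for $\zeta\in\Lambda$. For $M\ge1$, let $E_M$ be the set of $\zeta\in\Lambda$ such that

$$
|p(\zeta_n)|\ge M^{-2^n}\quad\text{and}\quad\|H'(\zeta_n)^{-1}\|\le M^{2^n}\quad\text{for all }n\ge0.
$$

We have $|\det H'(\zeta_n)|\ge|\det(H^{n+1})'(\zeta)|$. Hence Proposition 2.1 and Cramer's rule give $\mu(\Lambda\setminus E_M)\to0$ as $M\to\infty$. Also $|\zeta_n|\le1/4$, and the maps $H^n$ are uniformly Lipschitz on $\Lambda$.

Fix $M$. For small $s>0$, put $\tau=s^{\alpha/3}$ and $g_n(w)=s^{-2^{n+1}}g(s^{2^n}w)$. By Lemma 2.3,

$$
|g_n(w)-H(w)|+\|g_n'(w)-H'(w)\|\le Cs^{\alpha2^n}\le\tau^{2^{n+1}}\qquad(|w|\le1).
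$$

Let $\mathcal B$ be the closed unit ball of the space of sequences $h=(h_n)_{n\ge0}$ in $\mathbb R^d$ with norm $\|h\|=\sup_n\tau^{-2^n}|h_n|$. For $\zeta\in E_M$ and $h\in\mathcal B$, define

$$
(\mathcal T_\zeta h)_n=H'(\zeta_n)^{-1}\big[h_{n+1}-H(h_n)-(g_n-H)(\zeta_n+h_n)\big].
$$

The bracket is bounded by $C\tau^{2^{n+1}}$, and so is its Lipschitz constant with respect to $(\zeta,h)$. The matrix $H'(\zeta_n)^{-1}$ is Lipschitz in $\zeta\in E_M$ with constant $CM^{2^{n+1}}$. Therefore, if $M^2\tau\le1$,

$$
\|\mathcal T_\zeta h\|\le CM\tau,\qquad\|\mathcal T_\zeta h-\mathcal T_{\tilde\zeta}\tilde h\|\le CM^2\tau\big(\|h-\tilde h\|+|\zeta-\tilde\zeta|\big),
$$

with $C\ge1$. Take $s$ so small that $CM^2\tau\le1/2$. Then $\mathcal T_\zeta$ has a unique fixed point $h(\zeta)\in\mathcal B$, and $\|h(\zeta)-h(\tilde\zeta)\|\le|\zeta-\tilde\zeta|$.

Put $w_n=\zeta_n+h_n(\zeta)$. Since $H$ is homogeneous quadratic, the fixed point equation says that $w_{n+1}=g_n(w_n)$. Thus $g^n(sw_0)=s^{2^n}w_n$. Moreover $|h_n(\zeta)|/|p(\zeta_n)|\le(M\tau)^{2^n}\to0$. By Proposition 2.1 b), $sw_0\in\Gamma$ for almost every $\zeta\in E_M$.

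The map $\zeta\mapsto w_0$ moves points by at most $\tau$ and multiplies distances by at least $1-\tau$. Hence

$$
s^{-d}\mu(\Gamma\cap s\Lambda)\ge(1-\tau)^d\mu(E_M)-C\tau.
$$

Let first $s\to0$ and then $M\to\infty$. □

We can now state and prove the main result.

**Theorem 2.3.** *Let $f:\mathbb R^N\to\mathbb R^N$ be a $C^2$ function with a simple zero $x^*$. Let $\mathcal A$ be the set of initial states for which (1.1) converges to $(x^*,Y^*)$. Let $\mathcal G\subset\mathcal A$ consist of those for which*

$$
\lim_{n\to\infty}\|x_n-x^*\|_\infty^{1/2^n}\ \text{ exists and belongs to }(0,1).
$$

*Put $S_s=\{(x,Y):\|x-x^*\|_\infty\le s^2,\ \|Y-Y^*\|\le s\}$.*

i) *We have $S_s\subset\mathcal A$ for small $s$, and $(x_n)$ converges at least quadratically for every state in $\mathcal A$.*

ii) *If $\|f''(x)-f''(x^*)\|=O(\|x-x^*\|_\infty^\alpha)$ for some $\alpha\in(0,1]$, in particular if $f\in C^3$, then*

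$$
\lim_{s\to0}\frac{\mu(\mathcal G\cap S_s)}{\mu(S_s)}=1.
$$

iii) *If $f$ is real analytic near $x^*$, then $\mu(\mathcal A\setminus\mathcal G)=0$.*

**Proof.** Part i) is Theorem 1.1, since every orbit starting in $\mathcal A$ enters the neighbourhood given there.

For the other parts, normalize as before. Note that a state belongs to $\mathcal G$ as soon as $(x_n,R_n)\in\Gamma$ for some $n$. We also use a consequence of the inverse function theorem: if the Jacobian of a $C^1$ map is nonzero almost everywhere, then preimages of null sets are null.

ii) The map $(x,Y)\mapsto(x,B)$, where $B=I-Yf'(x)$, is a $C^1$ diffeomorphism near $(0,I)$. Substitute $x=s^2\xi$ and $B=sU$. For states in $S_s$, the pair $(\xi,U)$ lies in a bounded box $L$ independent of $s$, and

$$
(x_1,R_1)=s^2\Sigma(\xi,U),\qquad\text{where }\Sigma(\xi,U)=(\xi,U^2).
$$

Since $\mu(S_s)$ is a constant multiple of $s^{2N+N^2}$,

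$$
\frac{\mu(S_s\setminus\mathcal G)}{\mu(S_s)}\le C\mu\Big(L\cap\Sigma^{-1}\big(\Sigma(L)\setminus s^{-2}\Gamma\big)\Big).
$$

By Proposition 2.2, $\mu(\Sigma(L)\setminus s^{-2}\Gamma)\to0$. The Jacobian of $\Sigma$ is a nonzero polynomial, so the image of $\mu|_L$ under $\Sigma$ is a finite, absolutely continuous measure. Hence the right side tends to zero.

iii) The map $g$ extends holomorphically near $0$. By the identity theorem and Lemma 2.3 with $\alpha=1$, the extension satisfies the assumptions of Proposition 2.1. Thus $\Lambda\setminus\Gamma$ is null. By the properties of $(x,Y)\mapsto(x,B)$ and $\Sigma$ noted above, almost every state in a neighbourhood of $(0,I)$ belongs to $\mathcal G$.

One step of (1.1) is the composition of the $C^1$ maps

$$
(x,Y)\mapsto(x,2Y-Yf'(x)Y),\qquad(x,Y)\mapsto(x-Yf(x),Y).
$$

For fixed $x$, their Jacobians are polynomials in $Y$, with values $2^{N^2}$ and $1$ at $Y=0$. By Fubini's theorem, they are nonzero almost everywhere. So $\mathcal A\setminus\mathcal G$ is contained in a countable union of preimages of a null set, each of which is null. □

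**Remark 2.1.** Under the assumption of iii), choose the initial state from any absolutely continuous distribution supported close enough to $(x^*,Y^*)$. Then the method has exact order two with probability one. This applies to the simple zeros of all polynomial systems and of all the test functions used in [19].

## 3. Comparison with classical Newton's method

### 3.1. Consecutive errors and the computational order of convergence

In [19] the two methods are compared numerically through

$$
\mathrm{COC}_n=\frac{\ln(\varepsilon_{n+1}/\varepsilon_n)}{\ln(\varepsilon_n/\varepsilon_{n-1})}
$$

and through $\mathrm{ACOC}_n$, in which $\|x_n-x_{n-1}\|_\infty$ replaces $\varepsilon_n$. An upper bound for the errors does not determine the limits of these quantities, but exact order two does.

**Corollary 3.1.** *For every initial state in $\mathcal G$ and every $\delta>0$,*

$$
\varepsilon_n^{2+\delta}\le\varepsilon_{n+1}\le\varepsilon_n^{2-\delta}\quad\text{for all large }n.
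$$

*Moreover, $\mathrm{COC}_n\to2$ and $\mathrm{ACOC}_n\to2$.*

**Proof.** We have $\ln\varepsilon_n=2^n(\ln\theta+o(1))$ for some $\theta\in(0,1)$. This gives the inequalities, and also $\ln(\varepsilon_{n+1}/\varepsilon_n)=2^n(\ln\theta+o(1))$. Hence $\mathrm{COC}_n\to2$. The last assertion follows because $\|x_n-x_{n-1}\|_\infty/\varepsilon_{n-1}\to1$. □

### 3.2. Exceptional initial states

Classical Newton's method satisfies $\varepsilon_{n+1}\le C\varepsilon_n^2$ from every starting point near a simple zero of a $C^2$ function. For (1.1), no exponent above one has this property.

**Theorem 3.1.** *Let $N=1$ and $f(x)=x+x^2$. Every neighbourhood of $(x^*,Y^*)=(0,1)$ contains an initial state in $\mathcal A$ for which all errors are nonzero and*

$$
\liminf_{n\to\infty}\frac{\ln\varepsilon_{n+1}}{\ln\varepsilon_n}=1.
$$

**Proof.** Here (2.5) becomes $g(x,R)=(x^+,B^2)$, with

$$
x^+=\frac{x\ell}{1+2x},\qquad\ell=x+R+xR,\qquad B=R+\frac{2(1-R)}{1+2x}(x-x^+).\tag{3.1}
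$$

Fix a small $R_0>0$. Within the strip $0<R\le R_0$, define

$$
\mathcal C=\{x<0,\ \ell>0\},\qquad L_0=\{x=0\},\qquad L_1=\{\ell=0\}.
$$

On these sets $|x|\le R$ and $B=R+2x(1+O(R))$. If $R_0$ is small enough, it follows that

$$
B\le R-\tfrac32|x|,\qquad B^2\le R/2,\qquad|x^+|\le|x|.\tag{3.2}
$$

We have $x^+<0$ on $\mathcal C$, $B=R$ on $L_0$, and $B=-R$ on $L_1$. Also $g(L_0\cup L_1)\subset L_0$. Call a continuous path a *crossing* if it has one end on $L_0$, the other on $L_1$, and its interior in $\mathcal C$. We need two facts.

(A) *Let $\sigma$ be a crossing on an interval with endpoint $c$. There is a closed subinterval, containing $c$ but not the other endpoint, on which $B\circ\sigma\ne0$ and $g\circ\sigma$ is a crossing with $g(\sigma(c))\in L_0$.*

Indeed, $B$ changes sign along $\sigma$. At each of its zeros $\ell\circ g=x^+<0$, while $\ell\circ g=R^2>0$ at $\sigma(c)$. Take the interval from $c$ to the nearest zero of $\ell\circ g\circ\sigma$.

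(B) *No orbit stays in $\mathcal C\cap\{B>0\}$ forever.*

On this set, $u=|x|/R$ lies in $(0,2/3)$ by (3.2). Its next value $u^+$ satisfies

$$
\frac{u^+}{u}=\frac{R\ell}{(1+2x)B^2}\ge\frac{1-5u/4}{1-3u/2}\ge1+\frac u4.
$$

So $u$ would be unbounded along such an orbit, which proves (B).

Fix $R\in(0,R_0]$ and put $\sigma_n(t)=g^{n-1}(t,R)=(x_n(t),R_n(t))$. Then $\sigma_1$ is a crossing on $I_1=[-R/(1+R),0]$. Set $n_1=1$.

Suppose that $\sigma_{n_k}$ is a crossing on $I_k$, and let $c$ be the endpoint mapped to $L_0$. As $t\to c$ in $I_k$, we have $x_{n_k}(t)\to0$ and $x_{n_k+1}(t)/x_{n_k}(t)\to R_{n_k}(c)>0$. Hence, for $t\ne c$ close to $c$,

$$
x_{n_k}(t)\ne0,\qquad\frac{\ln|x_{n_k+1}(t)|}{\ln|x_{n_k}(t)|}<1+\frac1k.\tag{3.3}
$$

Applying (A) repeatedly at $c$ gives nested intervals on which $\sigma_{n_k+1},\sigma_{n_k+2},\dots$ are crossings. The sign of $B$ at these steps is positive, so by (B) the intervals shrink to $c$. Choose $m$ such that (3.3) holds on the $m$-th interval except at $c$, and apply (A) at its other endpoint. This gives a closed interval $I_{k+1}\subset I_k$ on which (3.3) holds and $\sigma_{n_{k+1}}$ is a crossing, where $n_{k+1}=n_k+m+1$.

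Take $x_1\in\bigcap_kI_k$ and $Y_1=(1-\sqrt R)/(1+2x_1)$, so that $R_1=R$. By (3.2), the orbit converges and its errors are nonincreasing. By (3.3), no error is zero and the lower limit equals one. Finally, $(x_1,Y_1)\to(0,1)$ as $R\to0$. □

Taking the product of $f$ with the identity of $\mathbb R^{N-1}$ gives the same example in every dimension.

**Remark 3.1.** The upper bound in Corollary 3.1 cannot in general be improved to $C\varepsilon_n^2$, even almost everywhere. For small $x,R>0$, formula (3.1) shows that $q=R/x$ satisfies

$$
q^+=\Big(q+3+\frac1{q+1}\Big)(1+O(|z|)),\qquad x^+=(q+1)x^2(1+O(|z|)).
$$

Since $|z|$ decays doubly exponentially along the orbit, $q_n\sim3n$. Thus $\varepsilon_{n+1}\sim3n\varepsilon_n^2$ on an open set of states, which is the law (1.2) of Blanchard and Chamberland.

## 4. Possible extensions

Three questions are not settled here. First, we do not know whether part ii) of Theorem 2.3 holds for every $C^2$ function, or whether part iii) holds for every $C^\infty$ function. Second, the states with $Y_1=f'(x_1)^{-1}$ form a null set, so ii) and iii) give no information about this particular initialization. Third, the proof gives no explicit index from which the inequalities of Corollary 3.1 hold.

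## 5. Conclusions

For a function that is real analytic near a simple zero, inverse-free Newton's method has Q-order exactly two from almost every state in the basin of attraction, in every dimension. With a Hölder continuous second derivative, the same is true for a proportion of the neighbourhood $S_s$ that tends to one as $s\to0$. Already for $f(x)=x+x^2$, "almost every" cannot be replaced by "every", and Q-order two cannot be replaced by a bounded ratio $\varepsilon_{n+1}/\varepsilon_n^2$.
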